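\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Mix}{\mathcal{D}^{\Delta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fi}{F^{(i)}}
\newcommand{\Fhat}{\hat F^{\pi}_T}
\newcommand{\Fmix}{F^{\pi}_T}
\newcommand{\Rucb}{R_{U\text{-UCB}}(T)}
\newcommand{\sketch}[1]{\noindent\textbf{Proof sketch} (complete proof in Appendix~\ref{#1}).}

\title{A Short Proof of the Regret Bound for Bandit Problems\\ Beyond Cumulative Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

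\begin{document}
\maketitle

\begin{abstract}
In a stochastic multi-armed bandit problem, a risk criterion such as conditional value-at-risk judges a policy by a nonlinear function of the empirical distribution of its rewards. Cassel, Mannor and Zeevi showed that if this function is stable, smooth, and has a linear gap, then an upper confidence bound policy has normalized regret $O(\log T/T)$ against the finite horizon oracle. We give a short, self-contained proof of their theorem, with the same constants. The original proof expands the criterion around the random mixture of arms that a policy plays. We expand it only at the optimal arm and use continuity everywhere else, so that the central estimate becomes the expectation of one deterministic inequality. As by-products, smoothness is needed at a single point, and the factor $K^2\log KT$ in the bound drops to $K\log KT$, as those authors conjectured.
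\end{abstract}

\section{Introduction}

A decision maker faces $K$ arms with unknown reward distributions and pulls one of them in each of $T$ rounds. At the end she is paid $U(\hat F)$, where $\hat F$ is the empirical distribution of the rewards she collected and $U$ is a known function. Her regret is the amount by which her expected payment falls short of that of an oracle, who knows the distributions and plays optimally for the given horizon.

When $U$ is the mean, the oracle stays with one arm, and bounding the regret amounts to counting the pulls of the others. Upper confidence bound (UCB) policies keep these counts logarithmic \citep{lai,auer}. When $U$ is nonlinear, the oracle may gain by reacting to its own past rewards, and counting is no longer enough. The main theorem of \citet[Theorem~4]{cmz} states that, under three general conditions, a UCB policy nevertheless has regret $O(\log T/T)$.

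\textbf{Main research question.}
The difficult part of that theorem concerns the \emph{horizon gap}: the expected difference between the value of $\hat F$ and the value of the mixture of arm distributions that was played. The original proof expands $U$ at this random mixture and compares the differential there with the differential at the optimal arm. Each of the two resulting errors is truncated at its own level. The pieces are then estimated by means of a tail bound, three moment inequalities, and a recursion for Gaussian integrals (Theorem~3 and Lemmas~2, 6 and~7 there; we use the arXiv numbering). We ask how much of this is needed.

\textbf{Main contributions of this paper.}
We replace that analysis by a deterministic inequality (Lemma~\ref{lem:point}). Near the optimal arm, the expansion at the optimal arm is accurate enough. Away from it, the criterion is already so far below its maximum that continuity suffices. No other differential appears, and the only estimate of the sampling noise is a single exponential moment. The result is the full theorem, with smoothness assumed at one point only and with $K$ in place of $K^2$. The latter improvement was conjectured in \citet[Section~7]{cmz}. We use none of the lemmas of that paper.

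\textbf{Previous works on bandits with nonlinear criteria.}
The framework and the algorithm are due to \citet{cmz18,cmz}, and we know of no later simplification of their proof. We keep several of their ideas: splitting $\hat F$ into a mixture and a noise term, centering with the differential at the optimal arm, taking a union bound over arms and sample sizes, and letting the linear gap pay for the oracle's deviations. For the mean-variance of the reward sequence, studied by \citet{sani}, \citet{vz} bound the oracle's advantage using an exact quadratic identity. Their bound is already linear in $K$, and our arm by arm treatment of the squared noise parallels theirs.

Other works add up the risk gaps of the arms played, in which case no horizon gap arises; see the survey of \citet{survey}. Criteria maximized by a proper mixture of arms are treated by \citet{tatli} and \citet{cc}. The latter linearize the criterion in order to design a gradient method. Linearization of statistical functionals goes back to \citet{mises}.

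\textbf{Organization.}
Section~\ref{sec:motivation} explains the idea on an example, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} states three lemmas and the theorem, with sketches. Section~\ref{sec:example} gives an application, and Sections~\ref{sec:limits} and~\ref{sec:open} discuss what remains. The entire proof is in Section~\ref{sec:main} and Appendices~\ref{app:ucb}--\ref{app:regret}.

\section{A Motivating Example}\label{sec:motivation}

Take the negative variance $U(F)=\mu(F)^2-\mu_2(F)$, where $\mu$ and $\mu_2$ are the first two moments. Let $F^*$ be the distribution of the best arm and $\ell$ the differential of $U$ at $F^*$. For a mixture $G$ and a perturbation $Z$,
\[
U(G+Z)-U(G)-\ell(Z)=2\mu(G-F^*)\,\mu(Z)+\mu(Z)^2 .
\]
If $G-F^*$ has size $r$ and $Z$ has size $z$, this error is $O(rz+z^2)$. When $Z$ is the sampling noise, $\ell(Z)$ has mean zero and $z^2$ is about $1/T$. The term $rz$ is negligible next to the loss of order $r$ that comes from playing $G$ instead of $F^*$.

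To obtain the product $rz$ for a general $U$, one compares differentials at different points. But the reasoning above needs only that the coefficient of $r$ tends to zero, and this is much easier to get. A Lipschitz bound makes the error $O(z)$, and an expansion at $F^*$ makes it $O(r^2+z^2)$. Since
\[
\min\{z,r^2\}\le r\sqrt z ,
\]
the error is $O(r\sqrt z+z^2)$. Our proof makes this observation quantitative.

\section{Problem Formulation}\label{sec:model}

\paragraph{Model and admissible policies.}
There are $K\ge2$ arms. The $n$th pull of arm $i$ yields $X_{i,n}$, which has distribution function $\Fi$, and all these variables are independent. A policy $\pi$ chooses each arm as a function of past actions, past rewards, and an independent random seed. We write $\tau_i(t)$ for the number of pulls of arm $i$ in the first $t$ rounds.

\paragraph{Empirical Distribution Performance Measures.}
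Let $\hat F^{(i)}_n$ be the empirical distribution function of $X_{i,1},\dots,X_{i,n}$, and let $\Fhat$ be that of the first $T$ rewards of $\pi$. These functions and the $\Fi$ lie in a seminormed space $(\LL,\norm\cdot)$. The performance measure is a map $U:\LL\to\RR$. As in \citet{cmz}, the random quantities considered are taken to be measurable.

\paragraph{Oracle and regret.}
The normalized regret of $\pi$ is
\[
R_\pi(T)=\sup_{\pi'}\E\,U(\hat F^{\pi'}_T)-\E\,U(\Fhat),
\]
where the supremum is over all policies, including those that depend on the $\Fi$. Let $i^*$ maximize $U(\Fi)$, and put $F^*=F^{(i^*)}$ and $\Delta_i=U(F^*)-U(\Fi)$. The regret bound divides by the gaps, so we take $\Delta_i>0$ for $i\ne i^*$. Let $\Mix$ be the convex hull of the $\Fi$, and set
\[
D=\max_{i,j}\norm{\Fi-F^{(j)}},\qquad
\rho=\max_{i\ne i^*}\norm{\Fi-F^*}/\Delta_i .
\]

\paragraph{Assumptions.}
The next three conditions are those of \citet{cmz}, with one weakening: they impose the expansion~\eqref{eq:smooth} around every point of $\Mix$, and we impose it only around $F^*$.

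\begin{definition}[\textbf{Stability}]
$U$ is stable if there are $b,\upsilon>0$ and $q\ge1$ such that, with $\omega(x)=b(x+x^q)$,
\begin{align}
|U(H)-U(G)|&\le\omega(\norm{H-G}) &&\text{for all } G\in\Mix,\ H\in\LL,\label{eq:modulus}\\
\PP\bigl(\norm{\hat F^{(i)}_n-\Fi}\ge x\bigr)&\le2e^{-\upsilon nx^2} &&\text{for all } i,\ n\ge1,\ x>0.\label{eq:conc}
\end{align}
\end{definition}

\begin{definition}[\textbf{Smoothness at $F^*$}]
$U$ is smooth at $F^*$ if there are a linear functional $\ell$ on $\LL$ and constants $\beta\ge0$, $M_0\in(0,\infty]$ such that
\begin{equation}\label{eq:smooth}
|U(H)-U(F^*)-\ell(H-F^*)|\le\tfrac{\beta}{2}\norm{H-F^*}^2
\qquad\text{whenever }\norm{H-F^*}\le M_0 .
\end{equation}
\end{definition}

\begin{definition}[\textbf{Linear gap}]
$U$ has a linear gap if there is $\eta>0$ such that
\begin{equation}\label{eq:gap}
U(G)\le U(F^*)-\norm{G-F^*}/\eta\qquad\text{for all }G\in\Mix .
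\end{equation}
\end{definition}

All three conditions are assumed from now on. For small $s>0$, \eqref{eq:modulus} and \eqref{eq:smooth} give $|\ell(sZ)|\le\omega(s\norm Z)+\frac\beta2s^2\norm Z^2$. Dividing by $s$ and letting $s\to0$ shows that
\begin{equation}\label{eq:ell}
|\ell(Z)|\le2b\norm Z\qquad\text{for all }Z\in\LL .
\end{equation}

\section{Main Results}\label{sec:main}

We work toward the following statement, whose precise form is Theorem~\ref{thm:main}.

\begin{theorem*}[\textbf{Informal}]
No policy has expected value above $U(F^*)+O(\log T/T)$, and a UCB policy has expected value at least $U(F^*)-O(\log T/T)$.
\end{theorem*}

\subsection{Regret Decomposition}

We treat the oracle and the learner in the same way. For any policy $\pi$, define the mixture played, the noise, and the distance from the optimal arm by
\[
\Fmix=\sum_{i=1}^K\frac{\tau_i(T)}{T}\Fi,\qquad
Z_\pi=\Fhat-\Fmix,\qquad
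r_\pi=\norm{\Fmix-F^*}.
\]
Let $L=b(1+D^{q-1})$. Since $r_\pi\le D$, conditions \eqref{eq:modulus} and \eqref{eq:gap} give
\begin{equation}\label{eq:sandwich}
U(F^*)-Lr_\pi\le U(\Fmix)\le U(F^*)-r_\pi/\eta .
\end{equation}
It remains to bound $\E r_\pi$ for the learner, and the horizon gap $\E[U(\Fhat)-U(\Fmix)]$ for every policy.

\subsection{Learning Algorithm}\label{sec:ucb}

Fix $\gamma>2$ and let $\phi(y)=\upsilon\min\{(y/2b)^2,(y/2b)^{2/q}\}$, an increasing bijection of $[0,\infty)$. The $U$-UCB policy of \citet{cmz} first pulls each arm once. In each round $t>K$ it pulls an arm with the largest index
\[
U\bigl(\hat F^{(i)}_{\tau_i(t-1)}\bigr)+\phi^{-1}\Bigl(\frac{\gamma\log t}{\tau_i(t-1)}\Bigr).
\]

\begin{lemma}[\textbf{Number of pulls}]\label{lem:ucb}
Under $U$-UCB, every arm $i\ne i^*$ satisfies
\[
\E\tau_i(T)\le m_i:=\frac{\gamma\log T}{\phi(\Delta_i/2)}+\frac{\gamma}{\gamma-2}.
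\]
\end{lemma}

\sketch{app:ucb}
Once arm $i$ has been pulled often enough, another pull requires one of two confidence bounds to fail. This is the usual argument \citep{auer,bcb}, arranged as a tail bound for $\tau_i(T)$ in the manner of \citet{ams}.

\subsection{Bounding the Horizon Gap}\label{sec:horizon}

Set
\[
\lambda=\frac{\upsilon T}{2K},\qquad
\delta=\sqrt{\frac{6K\log KT}{\upsilon T}},\qquad
\varepsilon=\sqrt{6b\beta\delta}+\frac{8b\delta}{M_0}.
\]
Here $\delta$ is the scale of the noise, chosen so that $\lambda\delta^2=3\log KT$. The last term of $\varepsilon$ is zero when $M_0=\infty$.

\begin{lemma}[\textbf{Pointwise bound}]\label{lem:point}
Suppose that $\delta\le\min\{q^{-1/2},M_0/2\}$. Then for all $G\in\Mix$ and $Z\in\LL$,
\[
|U(G+Z)-U(G)-\ell(Z)|\le\varepsilon\norm{G-F^*}+\beta\delta^2+4b\,e^{\lambda(\norm Z^2-\delta^2)} .
\]
\end{lemma}

\sketch{app:horizon}
For $\norm Z\le\delta$, take the better of the two estimates in Section~\ref{sec:motivation}. For $\norm Z>\delta$, the exponential dominates the modulus of continuity.

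\begin{lemma}[\textbf{Noise}]\label{lem:noise}
Every policy satisfies $\E\,\ell(Z_\pi)=0$ and $\E\,e^{\lambda\norm{Z_\pi}^2}\le3KT$.
\end{lemma}

\sketch{app:horizon}
The first claim is Wald's identity. For the second, $Z_\pi$ is a convex combination of the errors of the individual arms, and $\norm\cdot^2$ is convex. This use of convexity is what saves a factor of $K$.

\medskip
Apply Lemma~\ref{lem:point} with $G=\Fmix$ and $Z=Z_\pi$, and take expectations. By Lemma~\ref{lem:noise}, the linear term vanishes and the exponential term contributes at most $12b/(KT)^2\le3b/T^2$. Thus, under the hypothesis of Lemma~\ref{lem:point}, every policy satisfies
\begin{equation}\label{eq:horizon}
\bigl|\E\,U(\Fhat)-\E\,U(\Fmix)\bigr|\le\varepsilon\,\E r_\pi+\kappa,
\qquad\kappa:=\beta\delta^2+\frac{3b}{T^2}.
\end{equation}

\subsection{Regret Bound}\label{sec:regret}

\begin{theorem}[\textbf{$U$-UCB regret}]\label{thm:main}
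Let $U$ be stable and smooth at $F^*$, with a linear gap, and let $\gamma>2$. Then
\begin{equation}\label{eq:main}
\Rucb\le\frac{L\rho}{T}\sum_{i\ne i^*}\Bigl(\frac{\gamma\Delta_i\log T}{\phi(\Delta_i/2)}+\frac{\gamma+6}{\gamma-2}\Delta_i\Bigr)
+\frac{12\beta K\log KT}{\upsilon T}
\end{equation}
whenever
\begin{equation}\label{eq:T}
\delta\le\min\Bigl\{\frac1{\sqrt q},\frac{M_0}2\Bigr\},\qquad
\varepsilon\le\frac1\eta,\qquad
\varepsilon\max_{i\ne i^*}m_i+\frac{6b}{DT}\le\frac{6L}{\gamma-2}.
\end{equation}
These conditions hold for all $T\ge T_1$, where $T_1$ is polynomial in the problem parameters.
\end{theorem}

\sketch{app:regret}
Combine \eqref{eq:sandwich} and \eqref{eq:horizon}. Since $\varepsilon\le1/\eta$, no policy earns more than $U(F^*)+\kappa$. The learner earns at least $U(F^*)-(L+\varepsilon)\E r_\pi-\kappa$, and Lemma~\ref{lem:ucb} bounds $\E r_\pi$.

\paragraph{Discussion.}
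Theorem~4 of \citet{cmz} follows on taking $M_0=\infty$ and enlarging the factor $K$ in \eqref{eq:main} to $K^2$. Their appendix also covers $M_0<\infty$, at the cost of an additional term. Theorem~\ref{thm:main} includes that case with no additional term.

\section{An Illustrative Example}\label{sec:example}

\paragraph{Conditional Value at Risk.}
To make this criterion smooth, \citet{cmz} require every mixture of arms to grow linearly around its $\alpha$-quantile. We now need this for the optimal arm only. Let the rewards lie in $[0,1]$, let $\LL$ be the bounded Borel functions with the supremum norm, and for $\alpha\in(0,1)$ let
\[
U(F)=\max_{x\in[0,1]}\frac1\alpha\int_0^x(\alpha-F(y))\,dy .
\]
Assume that $(F^*(x)-\alpha)(x-x^*)\ge c(x-x^*)^2$ on $[0,1]$, for some $x^*\in[0,1]$ and $c>0$.

The map $U$ is $1/\alpha$-Lipschitz, so \eqref{eq:modulus} holds with $q=1$ and $b=1/(2\alpha)$. Condition \eqref{eq:conc} with $\upsilon=2$ is the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}. As \citet{cmz} observe, convexity of $U$ gives \eqref{eq:gap} with $\eta=\rho$: if $G=\sum_ip_i\Fi$, then $U(F^*)-U(G)\ge\sum_ip_i\Delta_i\ge\norm{G-F^*}/\rho$. Finally, $x^*$ attains the maximum in $U(F^*)$. With $\ell(Z)=-\frac1\alpha\int_0^{x^*}Z$ we therefore have
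\[
U(F^*+Z)-U(F^*)-\ell(Z)=\max_{x\in[0,1]}\frac1\alpha\int_{x^*}^x(\alpha-F^*-Z)
\le\frac1\alpha\max_{s\ge0}\Bigl(s\norm Z-\frac{cs^2}2\Bigr)=\frac{\norm Z^2}{2c\alpha}.
\]
Taking $x=x^*$ shows that the left side is nonnegative. Hence Theorem~\ref{thm:main} applies with $\beta=1/(c\alpha)$ and $M_0=\infty$, and the suboptimal arms need no regularity at their quantiles.

\section{Limitations}\label{sec:limits}

\paragraph{The size of $T_1$.}
Our $\varepsilon$ is of order $\sqrt\delta$, so \eqref{eq:T} gives a threshold of higher degree in $\eta$ and the inverse gaps than the explicit one in the appendix of \citet{cmz}. Their theorem asserts only that the threshold is polynomial. Still, under their stronger smoothness assumption, a few extra lines give $\varepsilon=2\beta\delta$. This recovers their explicit range, apart from a factor of two in one condition and the requirement $T\ge(\gamma-2)/D$; see Appendix~\ref{app:range}.

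\section{Open Problems and Future Directions}\label{sec:open}

We do not know whether the dependence on $K$ in \eqref{eq:horizon} is optimal. It would also be interesting to weaken the sub-Gaussian condition \eqref{eq:conc}. The case $\norm Z\le\delta$ of Lemma~\ref{lem:point} does not depend on the tails, so the changes would concern the index and the treatment of large noise.

\appendix

\section{Proofs of Section~\ref{sec:ucb}}\label{app:ucb}

Here and in Appendix~\ref{app:horizon} we write $\xi_{i,n}=\upsilon n\norm{\hat F^{(i)}_n-\Fi}^2$, so that \eqref{eq:conc} reads $\PP(\xi_{i,n}\ge x)\le2e^{-x}$.

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
Since $\omega(x)\le2b\max\{x,x^q\}=\phi^{-1}(\upsilon x^2)$, condition \eqref{eq:modulus} gives
\[
|U(\hat F^{(j)}_n)-U(F^{(j)})|\le\phi^{-1}(\xi_{j,n}/n)\qquad\text{for all }j,n.
\]
Fix an integer $n>u:=\gamma\log T/\phi(\Delta_i/2)$. Suppose that arm $i$ receives its $(n+1)$st pull in round $t\le T$, and let $s=\tau_{i^*}(t-1)\ge1$. If $\xi_{i,n}$ and $\xi_{i^*,s}$ were both below $\gamma\log t$, the index of $i^*$ would exceed $U(F^*)$, while that of $i$ would be below $U(\Fi)+2\phi^{-1}(\gamma\log T/n)\le U(F^*)$. So one of them is at least $\gamma\log t$, where $t\ge n+s+1$. A union bound gives
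\[
\PP(\tau_i(T)>n)\le\PP\bigl(\xi_{i,n}\ge\gamma\log(n+1)\bigr)+\sum_{s\ge1}\PP\bigl(\xi_{i^*,s}\ge\gamma\log(n+s+1)\bigr)
\le2\sum_{k>n}k^{-\gamma}\le\frac{2n^{1-\gamma}}{\gamma-1}.
\]
Now sum over $n\ge0$, bounding the terms with $n\le u$ by one. Since $\sum_{n\ge1}n^{1-\gamma}\le\frac{\gamma-1}{\gamma-2}$, we get $\E\tau_i(T)\le u+1+\frac2{\gamma-2}=m_i$.
\end{proof}

\section{Proofs of Section~\ref{sec:horizon}}\label{app:horizon}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Let $A$ be the left side, and put $r=\norm{G-F^*}$ and $z=\norm Z$. By \eqref{eq:modulus} and \eqref{eq:ell},
\[
A\le4b\max\{z,z^q\}.
\]
The hypothesis gives $\delta\le1$ and $\lambda=3\delta^{-2}\log KT\ge q$. If $z>\delta$, we are done, because
\[
\max\{z,z^q\}\le\max\{1,e^{q(z^2-1)/2}\}\le e^{\lambda(z^2-\delta^2)}.
\]
So let $z\le\delta$, in which case $A\le4b\delta$. If $r>M_0/2$, this is at most $\varepsilon r$. Otherwise \eqref{eq:smooth} applies to both $G+Z$ and $G$. Subtracting the two expansions gives $A\le\frac\beta2(r+\delta)^2+\frac\beta2r^2\le\beta\delta^2+\frac32\beta r^2$. Therefore
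\[
A\le\beta\delta^2+\min\bigl\{4b\delta,\tfrac32\beta r^2\bigr\}\le\beta\delta^2+r\sqrt{6b\beta\delta}\le\beta\delta^2+\varepsilon r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Write $\tau_i=\tau_i(T)$ and $Y_{i,n}=\ell(\mathbf 1_{[X_{i,n},\infty)}-\Fi)$. For fixed $i$ these variables are i.i.d. By \eqref{eq:conc} and \eqref{eq:ell} they are integrable, and their averages $\ell(\hat F^{(i)}_n-\Fi)$ tend to zero in probability. Hence they have mean zero. The event $\{\tau_i\ge n\}$ is determined without looking at $X_{i,n}$, so
\[
\E\,\ell(Z_\pi)=\frac1T\sum_{i=1}^K\sum_{n=1}^T\E\bigl[Y_{i,n}\mathbf 1\{\tau_i\ge n\}\bigr]=0 .
\]
Next, $Z_\pi=\sum_{i:\tau_i>0}\frac{\tau_i}T(\hat F^{(i)}_{\tau_i}-\Fi)$, and convexity of $\norm\cdot^2$ yields
\[
\lambda\norm{Z_\pi}^2\le\frac1{2K}\sum_{i:\tau_i>0}\xi_{i,\tau_i}\le\frac12\max_{i\le K,\,n\le T}\xi_{i,n}.
\]
Thus $e^{\lambda\norm{Z_\pi}^2}\le\sum_{i\le K,\,n\le T}e^{\xi_{i,n}/2}$. Since $\PP(e^{\xi_{i,n}/2}\ge y)\le2y^{-2}$, each of these $KT$ terms has mean at most $1+\int_1^\infty2y^{-2}\,dy=3$.
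\end{proof}

\section{Proofs of Section~\ref{sec:regret}}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sandwich}, \eqref{eq:horizon} and $\varepsilon\le1/\eta$, every policy satisfies
\[
U(F^*)-(L+\varepsilon)\E r_\pi-\kappa\le\E\,U(\Fhat)\le U(F^*)+\kappa .
\]
Hence $R_\pi(T)\le(L+\varepsilon)\E r_\pi+2\beta\delta^2+6b/T^2$. The triangle inequality gives $r_\pi\le\frac\rho T\sum_{i\ne i^*}\Delta_i\tau_i(T)$ and $D\le\rho\sum_{i\ne i^*}\Delta_i$. So, by Lemma~\ref{lem:ucb},
\[
\Rucb\le\frac\rho T\sum_{i\ne i^*}\Delta_i\Bigl(Lm_i+\varepsilon m_i+\frac{6b}{DT}\Bigr)+2\beta\delta^2 .
\]
By the last condition in \eqref{eq:T}, the bracket is at most $L(m_i+\frac6{\gamma-2})$. This is \eqref{eq:main}.

It remains to exhibit $T_1$. Let $T\ge2$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. Since $1/\phi(y)\le(1+4b^2/y^2)/\upsilon$, we have $(\gamma-2)m_i\le B\log KT$ with $B=\gamma+\gamma^2(1+16b^2/\Delta_{\min}^2)/\upsilon$. Put $C=\eta+B/(3b)$. As $L\ge b$, the last two conditions in \eqref{eq:T} follow from $T\ge2\gamma/D$ and $\varepsilon\le1/(C\log KT)$. This bound on $\varepsilon$ and the first condition in \eqref{eq:T} both follow from
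\[
\delta\le\frac1{P\log^2KT},\qquad P=\sqrt q+\frac{2+16bC}{M_0}+24b\beta C^2,
\]
that is, from $T\ge6KP^2\log^5(KT)/\upsilon$. Since $\log^5x=O(\sqrt x)$, we may take $T_1=2+2\gamma/D+c_0K^3P^4/\upsilon^2$ for an absolute constant $c_0$.
\end{proof}

\section{Details of Section~\ref{sec:limits}}\label{app:range}

This appendix is not needed for Theorem~\ref{thm:main}. Suppose, as in \citet{cmz}, that \eqref{eq:smooth} holds with $M_0=\infty$ around every $G\in\Mix$, with differential $\ell_G$. Write the first term of \eqref{eq:main} as $LS_T$, and let $J_T^2=4K^2\log(KT)/(\upsilon T)$. Their explicit range is $S_T\le J_T\le\min\{q^{-1/2},1/(\eta\beta)\}$. We show that their bound, which is $LS_T+3\beta J_T^2$, holds whenever
\[
S_T\le J_T\le\min\{q^{-1/2},1/(2\eta\beta)\}\qquad\text{and}\qquad T\ge(\gamma-2)/D .
\]
The last condition only absorbs a term of order $T^{-2}$. A term of that order also arises in their proof.

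Let $r=\norm{G-F^*}$ and $s>r/2$. On the ball of radius $s$ around $(G+F^*)/2$, the affine approximations of $U$ at $G$ and at $F^*$ are each within $\frac\beta2(s+r/2)^2$ of $U$. So $\ell_G-\ell$ has operator norm at most $\beta(s+r/2)^2/s$, and letting $s\downarrow r/2$ gives $2\beta r$. For $\norm Z\le\delta$, the left side in Lemma~\ref{lem:point} is therefore at most $2\beta\delta r+\beta\delta^2/2$.

Consequently \eqref{eq:horizon} holds with $\varepsilon=2\beta\delta$ and $\kappa=\beta\delta^2/2+3b/T^2$. Since $K\ge2$ we have $\delta\le J_T$, so $\delta\le q^{-1/2}$ and $\varepsilon\le1/\eta$. For $U$-UCB we also have $\E r_\pi\le S_T-6D/((\gamma-2)T)\le J_T$. The argument of Appendix~\ref{app:regret} now gives
\[
\Rucb\le\Bigl(L\,\E r_\pi+\frac{6b}{T^2}\Bigr)+2\beta\delta J_T+\beta\delta^2\le LS_T+3\beta J_T^2 .
\]

\end{document}
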